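\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\Fbar}{\overline{F}}
\newcommand{\Gbar}{\overline{G}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\topr}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\todr}{\stackrel{\mathrm{D}}{\longrightarrow}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{A Short Proof of the Limit Laws for a Test of Sufficient Follow-up in Censored Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Censored lifetimes give reliable evidence of a cured subpopulation only if follow-up has been long enough. Maller, Resnick and Shemehsavar showed that when it has not, the count $nQ_n$ used to test for sufficient follow-up is asymptotically geometric with parameter $1/4$. Their route passes through a sample splitting theorem and the exact distribution of $Q_n$. We give a short proof that needs neither: the limiting tail $(3/4)^k$ is the probability that $k$ independent uniform variables all exceed $1/4$. Under sufficient follow-up we obtain normal limits by comparing $nQ_n$ with a single binomial count. These normal limits are incorrect as stated in the arXiv version of their paper. We prove corrected statements and show that each correction is necessary.
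\end{abstract}

\noindent{\bf Keywords} Sufficient follow-up; cure model; order statistics; geometric limit.

\section{Introduction}\label{intro}

In many survival studies part of the population is cured of, or immune to, the event being recorded. Models for such data are treated by \citet{MZ96} and surveyed by \citet{AVK} and \citet{survey}.

Cured individuals cannot be picked out one by one. They show themselves collectively, as a plateau at the right of the Kaplan--Meier curve. A study that ends too early can also produce a plateau, so one needs a test of whether follow-up has been sufficient. The statistic $Q_n$ of \citet{MZ94,MZ96} supplies one. Other tests are due to \citet{Shen}, \citet{KY}, \citet{XEV} and \citet{YM}.

The distribution theory of $Q_n$ is due to \citet{MRS}, cited below as MRS. Their main limit result, Theorem 5.1, has a geometric case (insufficient follow-up) and two normal cases (sufficient follow-up). They start from the splitting theorem of \citet{split} and the joint law of the largest observation and the largest uncensored observation. From these they express the law of $nQ_n$ as a two-dimensional mixture of binomials, and they present the limit theorem as the large-sample version of that calculation. We know of no other proof.

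Here we prove the limit theorem directly. We use only an elementary property of uniform order statistics, tail bounds for a maximum, and the central limit theorem for the binomial distribution. The geometric case is obtained in full. The two normal cases cannot be proved as printed, because they are false. The centring constant has an extra factor, the model without cured individuals must be excluded, and one case needs a weak local condition on the lifetime distribution. Theorem \ref{main} is the corrected statement, and Proposition \ref{forced} shows that all three changes are forced.

The devices we use are classical. Passing between the number of observations near a maximum and the upper order statistics is standard in work on near-maxima; see \citet{PS}, where geometric limits also occur, and \citet{BS05}. Ratios of order statistics under regular variation are studied by \citet{TV} and \citet{BS08}. The convergence rates of the two sample maxima, and their joint limit, are in Theorem 3.1 of \citet{split}; we rederive what we need of them. Our contribution is the reduction of $Q_n$ to these devices, together with the corrections.

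Our comparisons and corrections refer to the main text of the arXiv version of MRS. We have not examined its supplement or the text of the journal version \citep{CJS}.

\section{A Test Statistic for Sufficient Follow-up}\label{setup}

\subsection{Notation and model}\label{model}

We follow the notation of MRS and work in their \emph{iid censoring model}. Individual $i$ has a lifetime $T_i^*\in(0,\infty]$ and a censoring time $U_i$. All these variables are independent, with
\[
P(T_i^*\le t)=F^*(t)=pF(t),\qquad P(U_i\le t)=G(t).
\]
Here $0<p\le1$, and $F$ and $G$ are continuous proper distribution functions vanishing on $(-\infty,0]$, with right endpoints $\tau_F$ and $\tau_G$. The cured proportion is $1-p$. We observe $T_i=T_i^*\wedge U_i$ and $C_i=\mathbf 1(T_i^*\le U_i)$ for $1\le i\le n$.

A bar denotes a tail function, so the distribution $H$ of $T_i$ has $\Hbar=\Fbar^*\Gbar$. Since $H$ is continuous, ties have probability zero and are ignored. For real $t$ we split $\Hbar(t)$ into its uncensored and censored parts,
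\begin{align*}
S(t)&=P(T_1\ge t,\ C_1=1)=\int_t^\infty\Gbar(y)\,\rmd F^*(y),\\
R(t)&=P(T_1\ge t,\ C_1=0)=\int_t^\infty\Fbar^*(y)\,\rmd G(y).
\end{align*}
Both are continuous and nonincreasing.

\subsection{The statistic and the test}

Let $M(n)=\max_iT_i$, $M_u(n)=\max_iC_iT_i$ and $\Delta_n=2M_u(n)-M(n)$. The statistic is
\[
Q_n=\frac1n\,\#\{i:\ C_i=1,\ \Delta_n\le T_i<M_u(n)\}.
\]
Thus one reflects the plateau $(M_u(n),M(n)]$ about its left end and counts the failures in the image. Large values speak against the hypothesis $H_0:\tau_G<\tau_F$ of insufficient follow-up.

\section{Sample Properties of $Q_n$}\label{sample}

There are two convenient ways to read the definition. For sufficient follow-up, let $L_n(t)$ be the number of uncensored times in $[t,\infty)$. This is $\Bin(n,S(t))$ for fixed $t$, and
\begin{equation}\label{count}
nQ_n=\big(L_n(\Delta_n)-1\big)^+.
\end{equation}

For insufficient follow-up, list the $N_u(n)$ uncensored times in decreasing order, $X_1>X_2>\cdots$, so that $X_1=M_u(n)$. For $k\ge1$, on the event $\{N_u(n)>k\}$,
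\begin{equation}\label{dual}
nQ_n\ge k\quad\Longleftrightarrow\quad X_{k+1}\ge 2X_1-M(n).
\end{equation}
The definition of $Q_n$ invites conditioning on $X_1$ and counting downwards. It is simpler to condition on $X_{k+1}$ and look upwards, because exactly $k$ uncensored times lie above it, whatever the sample size. This gives the following lemma. (All proofs are collected in the Supplement at the end of the paper.)

\begin{lemma}\label{ratio}
Let $S(0)>0$ and $n>k\ge1$. On $\{N_u(n)>k\}$ put $B_n=S(X_1)/S(X_{k+1})$. Then
\[
P\big(B_n\ge v\,\big|\,N_u(n)>k\big)=(1-v)^k,\qquad 0\le v\le1.
\]
\end{lemma}

The lemma explains the constant $1/4$. Under $H_0$, $M(n)$ is much closer to $\tau_G$ than $X_1$ is. So \eqref{dual} asks, in effect, that $X_1$ be at least half as far from $\tau_G$ as $X_{k+1}$. Under the conditions of MRS, $S$ vanishes quadratically at $\tau_G$, and half the distance means a quarter of the mass.

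\section{Finite Sample Distribution of $Q_n$}\label{finite}

The exact distribution plays no part in our proof of Theorem \ref{main}. We record it because it too can be had without the splitting theorem, and because we use it in Proposition \ref{forced}(iii). For $0<t<x$ put
\[
w(t,x)=1-S(t)-R(x),\qquad \rho(t,x)=\frac{S(2t-x)-S(t)}{w(t,x)},
\]
with $0/0=0$, and
\[
P_n(\rmd t,\rmd x)=n(n-1)\,w(t,x)^{n-2}\,\Gbar(t)\,\rmd F^*(t)\,\Fbar^*(x)\,\rmd G(x).
\]

\begin{theorem}[MRS]\label{exact}
In the iid censoring model, for $n>2$, $0\le k\le n-2$ and $0<t<x$,
\begin{multline}\label{mix}
P\big(nQ_n=k,\ M_u(n)\in\rmd t,\ M(n)\in\rmd x\big)\\
=P\big(\Bin(n-2,\rho(t,x))=k\big)\,P_n(\rmd t,\rmd x).
\end{multline}
The event $E_n=\{0<M_u(n)<M(n)\}$ has probability
\[
D_n=1-R(0)^n-n\int_0^\infty H^{n-1}(t)\,\Gbar(t)\,\rmd F^*(t).
\]
\end{theorem}

Note that $w(t,x)=H(t)+\int_t^x\Fbar^*\,\rmd G$. Integrating \eqref{mix} over $x\ge2t$ and over $t<x<2t$, and dividing by $D_n$, gives the two terms of the formula for $P(nQ_n=k\mid E_n)$ in Theorem 4.1 of MRS.

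\section{Asymptotic Distribution of $Q_n$}\label{asym}

When $\tau_F<\tau_G<\infty$, write
\begin{equation}\label{nu}
\delta=2\tau_F-\tau_G,\qquad
\nu=S(\delta)=p\int_{\max(\delta,0)}^{\tau_F}\Gbar(y)\,\rmd F(y).
\end{equation}
Since $\delta<\tau_F$, we have $0<p\,\Gbar(\tau_F)\Fbar(\delta)\le\nu\le p$.

\begin{theorem}[Limit laws for $Q_n$]\label{main}
The following hold in the iid censoring model.

\smallskip\noindent{\bf Case 1:} Let $0<p\le1$ and $\tau_G<\tau_F\le\infty$. Suppose that, for some $a_G,\gamma>0$,
\begin{equation}\label{Gtail}
\Gbar(\tau_G-z)\sim a_Gz^\gamma\quad\text{as }z\downarrow0,
\end{equation}
and that near $\tau_G$ the distribution $F$ has a density $f$, continuous at $\tau_G$, with $f(\tau_G)>0$. Then
\begin{equation}\label{geom}
\lim_{n\to\infty}P(nQ_n=k)=2^{-\gamma-1}\big(1-2^{-\gamma-1}\big)^k,\qquad k=0,1,2,\ldots.
\end{equation}
For $\gamma=1$ the limit is $\frac14\big(\frac34\big)^k$.

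\smallskip\noindent{\bf Case 2:} Let $0<p<1$ and $\tau_F<\tau_G\le2\tau_F$. Suppose that \eqref{Gtail} holds with $\gamma=1$ and that, for some $a_F>0$,
\begin{equation}\label{Ftail}
\Fbar(\tau_F-z)\sim a_Fz\quad\text{as }z\downarrow0.
\end{equation}
If
\begin{equation}\label{local}
F(\delta+h)-F(\delta-h)=o(\sqrt h)\quad\text{as }h\downarrow0,
\end{equation}
then
\begin{equation}\label{clt}
\frac{\sqrt n\,(Q_n-\nu)}{\sqrt{\nu(1-\nu)}}\todr N(0,1).
\end{equation}

\smallskip\noindent{\bf Case 3:} Let $0<p<1$ and $2\tau_F<\tau_G<\infty$. Then \eqref{clt} holds with no further conditions.
\end{theorem}

Case 1 with $\gamma=1$ is exactly Case 1 of MRS. In Cases 2 and 3, MRS allow $p=1$, do not assume \eqref{local}, and in place of $\nu$ use
\[
\widetilde\nu=\frac{\nu}{1-p\,\Gbar(\tau_F)}>\nu,
\]
which they call $\nu^B$ in Case 2 and $\nu^A$ in Case 3. The next result accounts for these differences.

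\begin{proposition}\label{forced}
Assume the iid censoring model with $\tau_F<\tau_G<\infty$.

\smallskip\noindent{\bf Part (i):} If $p<1$, then $Q_n\topr\nu$.

\smallskip\noindent{\bf Part (ii):} If $p=1$, then $P(Q_n=0)\to1$.

\smallskip\noindent{\bf Part (iii):} Under the hypotheses of Case 2 other than \eqref{local},
\begin{equation}\label{random}
\frac{\sqrt n\,\big(Q_n-S(\Delta_n)\big)}{\sqrt{\nu(1-\nu)}}\todr N(0,1),
\end{equation}
and \eqref{clt} holds only if \eqref{local} does.
\end{proposition}

\medskip\noindent{\bf Remarks.} (i) By Parts (i) and (ii), $\sqrt n(Q_n-\widetilde\nu)\topr-\infty$ for every $p\in(0,1]$, so no normal limit is centred at $\widetilde\nu$. For a numerical check take $F=U[0,1]$, $G=U[0,4]$ and $p=0.8$. Then $\nu=0.7$ and $\widetilde\nu=1.75$, whereas $Q_n<1$ always. The relation $\tau_H=\tau_F$ for the right endpoint of $H$, asserted in Cases 2 and 3 of MRS, holds only when $p=1$. For $p<1$ that endpoint is $\tau_G$.

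(ii) Condition \eqref{local} holds whenever $F$ has a bounded density near $\delta$. It does not follow from the other hypotheses: take $G=U[0,4]$ and let $F$ have density proportional to $|t-2|^{-1/2}$ on $[0,3]$, so that $\delta=2$.

(iii) The test itself is unaffected by the corrections, since its critical values come from Case 1. By Part (i) it is consistent whenever $p<1$ and $\tau_F<\tau_G<\infty$. The power approximations in Section 6 of MRS should be evaluated with $\nu$.

(iv) We allow a general $\gamma$ because the proof is no longer. General exponents appear in \citet{split}, and we recall \eqref{geom} itself from the same authors' later accounts, so we claim no novelty for that formula.

\section{Dependent Censoring}\label{dep}

MRS study dependence between $T_i^*$ and $U_i$ by simulation. They take independent copies of
\[
(T^*,U)=\big(F^{*\leftarrow}(W_1),\,G^{\leftarrow}(W_2)\big),
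\]
where the arrows denote generalised inverses and $(W_1,W_2)$ is distributed according to a copula $J$. Our proof of Case 1 uses independence only to estimate two tails, so it carries over.

\begin{proposition}\label{copula}
Let $p$, $F$ and $G$ be as in Case 1. Suppose that, near the point $(F^*(\tau_G),1)$ of the unit square, $J$ has a density $j$ which is continuous and positive at that point. Then \eqref{geom} holds.
\end{proposition}

The Frank copula has $j(u,1)=\theta e^{\theta u}/(e^\theta-1)$, $\theta\ne0$. The Ali--Mikhail--Haq copula has $j(u,1)=1+\theta(2u-1)$, $|\theta|\le1$. Since $0<F^*(\tau_G)<1$, both families simulated by MRS are covered.

\section{Discussion}\label{disc}

The simplification comes from studying $P(nQ_n\ge k)$ rather than $P(nQ_n=k)$. By \eqref{dual} this is a question about three observations. Under insufficient follow-up one of them can be replaced by $\tau_G$, and the other two enter through a ratio whose law does not depend on $n$. There is no mixture integral to evaluate, and no limit law for the maxima is needed. The constants $p$, $a_G$ and $f(\tau_G)$ cancel in the ratio, which is why the null limit is free of them. The exponent $\gamma$ does not cancel.

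Under sufficient follow-up, with cured individuals present, the counting window settles down to a fixed interval, and $\nu$ is just the probability of an observed failure in that interval. As in MRS, the boundary case $\tau_F=\tau_G$ is not treated.

\appendix
\section{Supplement: Proofs}

Subsections \ref{pf-ratio} and \ref{pf-main} make up the whole proof of Theorem \ref{main}.

\subsection{Proof of Lemma \ref{ratio}}\label{pf-ratio}

Condition on $C_1,\ldots,C_n$, with sum $m>k$. The uncensored times are then iid with continuous tail $S/S(0)$. Hence $V_j=S(X_j)/S(0)$, $1\le j\le m$, are the increasing order statistics of $m$ independent uniform variables. Their joint density is constant, so, given $V_{k+1}$, the $k$ smaller values are distributed as $k$ independent uniform points of $(0,V_{k+1})$, arranged in order. All of them are at least $vV_{k+1}$ with probability $(1-v)^k$. \qed

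\subsection{Proof of Theorem \ref{exact}}

On $E_n$ the maxima $M_u(n)$ and $M(n)$ belong to an uncensored and a censored individual, respectively. There are $n(n-1)$ choices for this pair. Fix one, with times $t<x$, and put $a=S(2t-x)-S(t)$ and $w=w(t,x)$.

The pair supplies the maxima, and $nQ_n=k$, exactly when the other $n-2$ individuals divide as follows. Some $k$ of them are uncensored in $[2t-x,t)$, which has probability $a$ for each. The rest are uncensored below $2t-x$ or censored below $x$, which has probability $w-a$ for each. So the left side of \eqref{mix} is
\[
n(n-1)\binom{n-2}{k}a^k(w-a)^{n-2-k}\,\Gbar(t)\,\rmd F^*(t)\,\Fbar^*(x)\,\rmd G(x),
\]
which equals the right side. Finally, $E_n$ fails when all times are censored or when the largest is uncensored. These disjoint events give the two terms subtracted in $D_n$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf-main}

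\noindent{\bf Case 1.} As $z\downarrow0$, the hypotheses give
\begin{align}
S(\tau_G-z)&=p\int_0^z\Gbar(\tau_G-y)f(\tau_G-y)\,\rmd y\sim c\,z^{\gamma+1},\label{Stail}\\
\Hbar(\tau_G-z)&\ge\Fbar^*(\tau_G)\,\Gbar(\tau_G-z)\sim c'z^\gamma.\label{Htail}
\end{align}
Here $c>0$, and $c'>0$ because $\tau_G<\tau_F$.

Fix $k\ge1$, and measure distances from the endpoint: $Z_0=\tau_G-M(n)$ and $Z_j=\tau_G-X_j$ for $j\ge1$. For each $z>0$ we have $S(\tau_G-z)>0$, so $P(L_n(\tau_G-z)>k)\to1$. We may therefore work conditionally on $\{N_u(n)>k\}$, and $0<Z_1<Z_{k+1}\topr0$. By \eqref{Stail},
\begin{equation}\label{first}
Z_1/Z_{k+1}=B_n^{1/(\gamma+1)}+o_P(1).
\end{equation}

The probability that no observation lies within $z$ of $\tau_G$ is at most $e^{-n\Hbar(\tau_G-z)}$. The probability that some uncensored observation does is at most $nS(\tau_G-z)$. By \eqref{Htail} and \eqref{Stail}, then, $Z_0=O_P(n^{-1/\gamma})$ and $1/Z_1=O_P(n^{1/(\gamma+1)})$. Hence
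\begin{equation}\label{second}
0\le Z_0/Z_{k+1}\le Z_0/Z_1\topr0.
\end{equation}

By \eqref{dual}, $nQ_n\ge k$ if and only if $Z_{k+1}\le2Z_1-Z_0$, that is,
\[
\frac{Z_1}{Z_{k+1}}-\frac{Z_0}{2Z_{k+1}}\ge\frac12.
\]
The left side is $B_n^{1/(\gamma+1)}+o_P(1)$, by \eqref{first} and \eqref{second}. The law of $B_n$ in Lemma \ref{ratio} is continuous and does not depend on $n$, so
\[
P(nQ_n\ge k)\to\big(1-2^{-\gamma-1}\big)^k.
\]
This is trivial for $k=0$, and taking differences gives \eqref{geom}.

\medskip\noindent{\bf Case 2.} Now, as $z\downarrow0$,
\begin{equation}\label{linear}
S(\tau_F-z)\sim\lambda_Fz,\qquad \Hbar(\tau_G-z)\sim\lambda_Gz,
\end{equation}
with $\lambda_F=p\,\Gbar(\tau_F)a_F>0$ and $\lambda_G=(1-p)a_G>0$. The bounds $P(M_u(n)<t)\le e^{-nS(t)}$ and $P(M(n)<t)\le e^{-n\Hbar(t)}$ give
\begin{equation}\label{rates}
\tau_F-M_u(n)=O_P(1/n),\qquad \tau_G-M(n)=O_P(1/n),
\end{equation}
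and so $\Delta_n-\delta=O_P(1/n)$.

Fix $K>0$. On the event $\{|\Delta_n-\delta|\le K/n\}$, \eqref{count} and the monotonicity of $L_n$ give
\[
|nQ_n-L_n(\delta)|\le1+L_n(\delta-K/n)-L_n(\delta+K/n).
\]
The right side has mean at most $1+F(\delta+K/n)-F(\delta-K/n)$, which is $o(\sqrt n)$ by \eqref{local}. Apply Markov's inequality, let $n\to\infty$, and then let $K\to\infty$. This yields $nQ_n=L_n(\delta)+o_P(\sqrt n)$. Since $L_n(\delta)$ is $\Bin(n,\nu)$ with $0<\nu<1$, the de Moivre--Laplace theorem gives \eqref{clt}.

\medskip\noindent{\bf Case 3.} Since $M_u(n)\le\tau_F$ and $\Hbar(2\tau_F)=(1-p)\Gbar(2\tau_F)>0$,
\[
P(\Delta_n>0)\le P(M(n)<2\tau_F)=H(2\tau_F)^n\to0.
\]
So $nQ_n=(N_u(n)-1)^+$ with probability tending to $1$. As $N_u(n)$ is $\Bin(n,\nu)$, \eqref{clt} follows. \qed

\subsection{Proof of Proposition \ref{forced}}

\noindent{\bf Part (i).} Both $S(\tau_F-z)$ and $\Hbar(\tau_G-z)$ are positive for $z>0$. Hence $M_u(n)\topr\tau_F$, $M(n)\topr\tau_G$ and $\Delta_n\topr\delta$. For each $\varepsilon>0$, \eqref{count} then gives
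\[
L_n(\delta+\varepsilon)-1\le nQ_n\le L_n(\delta-\varepsilon)
\]
with probability tending to $1$. The law of large numbers and the continuity of $S$ finish the proof.

\medskip\noindent{\bf Part (ii).} Fix $t<\tau_F$. With probability tending to $1$ there are individuals with $T_i>t$. Among them, let $I$ have the largest lifetime $T_i^*$. This choice depends only on the lifetimes and the indicators $\mathbf 1(U_i>t)$. Given these, $U_I>\tau_F$ with probability $\Gbar(\tau_F)/\Gbar(t)$. In that event $I$ is uncensored, since $p=1$ forces $T_I^*\le\tau_F$, and $T_I$ is the largest observation. Then $M_u(n)=M(n)$ and $Q_n=0$. Thus $\liminf_nP(Q_n=0)\ge\Gbar(\tau_F)/\Gbar(t)$, and we let $t\uparrow\tau_F$.

\medskip\noindent{\bf Part (iii).} Relations \eqref{linear} and \eqref{rates} did not use \eqref{local}. They show that $P(E_n)\to1$ and that $S(M_u(n))$ and $R(M(n))$ are $O_P(1/n)$. Hence, on $E_n$,
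\[
\rho(M_u(n),M(n))=S(\Delta_n)+O_P(1/n)\topr\nu.
\]
By Taylor expansion, the characteristic function of $(\Bin(n-2,r)-nr)/\sqrt n$ at a fixed $s$ tends to $e^{-s^2r(1-r)/2}$, uniformly in $r\in[0,1]$. Let $Y_n$ be any real measurable function of $(M_u(n),M(n))$. Conditioning on this pair and using \eqref{mix}, we get
\begin{equation}\label{cf}
E\exp\Big\{\mathrm is\big[\sqrt n\,(Q_n-S(\Delta_n))+Y_n\big]\Big\}
=e^{-s^2\nu(1-\nu)/2}\,Ee^{\mathrm isY_n}+o(1).
\end{equation}
The choice $Y_n=0$ proves \eqref{random}.

Now suppose \eqref{clt} holds, and take $Y_n=\sqrt n\,(S(\Delta_n)-S(\delta))$. Then \eqref{cf} forces $Ee^{\mathrm isY_n}\to1$ for every $s$, so $Y_n\topr0$.

Since $R=\Hbar$ beyond $\tau_F$, \eqref{linear} gives, for $u,v\ge0$ and large $n$,
\begin{multline*}
P\big(M_u(n)\le\tau_F-u/n,\ M(n)\le\tau_G-v/n\big)\\
=\big(1-S(\tau_F-u/n)-R(\tau_G-v/n)\big)^n\to e^{-\lambda_Fu-\lambda_Gv}.
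\end{multline*}
Therefore
\[
n(\Delta_n-\delta)=n(\tau_G-M(n))-2n(\tau_F-M_u(n))
\]
converges in law to a difference of two independent exponential variables. In particular, each of the events $\{\Delta_n>\delta+1/n\}$ and $\{\Delta_n<\delta-1/n\}$ has a positive limiting probability. On them, respectively, $|Y_n|\ge\sqrt n\,|S(\delta\pm1/n)-S(\delta)|$. As $Y_n\topr0$, these two deterministic bounds tend to $0$. For large $n$ we have $\delta+1/n<\tau_F$, so
\[
p\,\Gbar(\tau_F)\big[F(\delta+\tfrac1n)-F(\delta-\tfrac1n)\big]
\le S(\delta-\tfrac1n)-S(\delta+\tfrac1n)=o(n^{-1/2}).
\]
This is \eqref{local} along $h=1/n$, and monotonicity in $h$ gives it in general. \qed

\subsection{Proof of Proposition \ref{copula}}

Keep the definitions $S(t)=P(T_1\ge t,C_1=1)$ and $\Hbar(t)=P(T_1>t)$. The pairs $(T_i,C_i)$ are still iid and $T_i$ has no atoms, so Section \ref{sample} remains valid.

The event $\{\tau_G-z\le T^*\le U\}$ confines $(W_1,W_2)$ to a set that shrinks to the point $(F^*(\tau_G),1)$ as $z\downarrow0$. Its probability is thus asymptotic to $j(F^*(\tau_G),1)$ times its probability under independence. So $S(\tau_G-z)$ is again asymptotic to a positive multiple of $z^{\gamma+1}$.

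Next, for a small fixed $\varepsilon>0$ and all small $z$,
\begin{align*}
\Hbar(\tau_G-z)&\ge P\big(0<W_1-F^*(\tau_G)<\varepsilon,\ W_2>G(\tau_G-z)\big)\\
&\ge\tfrac12\,\varepsilon\,j(F^*(\tau_G),1)\,\Gbar(\tau_G-z).
\end{align*}
These two estimates replace \eqref{Stail} and \eqref{Htail}, and the rest of the proof of Case 1 is unchanged. \qed

\end{document}
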